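# Scheduled Temperature Attacks: Exact Limits on Logit Inflation in Federated Linear Classification with Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the temperature scaling attack on federated learning, malicious clients train at a fixed softmax temperature to distort the confidence of the global model. We determine how much stronger this attack becomes when temperatures may change between rounds. Our setting is FedAvg on a linear softmax classifier with separable data, as the number of rounds tends to infinity. Suppose all temperatures lie in $[\tau_-,\tau_+]$, an interval containing 1, and let $R=\tau_+/\tau_->1$. Fixed temperatures multiply the benign logits by at most $\tau_+$. With schedules, the exact worst-case factor is

$$\tau_+\left(\frac{2R}{R-1}\right)^{\frac{R-1}{R+1}}.$$

The upper bound holds for adaptive schedules, any step size, any number of local steps, and random participation. Explicit examples with many attackers of arbitrarily small total weight approach it. We also find the exact worst cases for the parameter norm, the rotation of the classifier, and the margin outside a vanishing fraction of rounds. In particular, temperatures that never exceed 1 can enlarge the logits. A window $[1,1+\varepsilon]$ permits inflation $1+\Theta(\varepsilon\log(1/\varepsilon))$, even with a single attacker.

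## I. Introduction

Many deployed classifiers act on a prediction only when its confidence passes a threshold. Multiplying all logits by a constant changes these decisions while leaving every predicted label intact. The scale of the logits is therefore worth attacking.

Lee et al. [1] show that federated learning (FL) exposes this scale to its participants. In their Temperature Scaling Attack (TSA), a malicious client trains at temperature $\tau$ with learning rate $\eta=\beta\tau$. In their experiments, $\tau>1$ raises confidence and $\tau<1$ lowers it. They also find that attackers can use different temperatures, provided they agree on the direction. Their convergence theorem bounds the average squared gradient norm, but does not say how far the logits can move.

A natural guess is that the logits grow by at most the largest temperature in use. For linear classifiers on separable data this is correct when temperatures are fixed. However, a client that can choose its temperature can also change it. The model then depends on the entire history of temperatures, and no single objective describes the outcome.

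We solve the resulting worst-case problem for linear classifiers on separable data, in the limit of long training. Our contributions are as follows.

**A limit on every schedule:** We give closed-form bounds on logit inflation, margin loss, and rotation. They depend only on the temperature window (Theorem 1).

**Matching attacks:** We construct datasets and deterministic schedules, using many attackers, that approach every bound (Theorem 2). Scheduling strictly improves the worst-case inflation for every nontrivial window.

**Superlinear effect of a single client:** A fixed temperature in $[1,1+\varepsilon]$ inflates the logits by at most $1+\varepsilon$. One client with a schedule can achieve $1+\Omega(\varepsilon\log(1/\varepsilon))$, which is the optimal order (Theorem 3).

## II. Background and Related Work

### A. Temperature Scaling

Temperature scaling replaces $\mathrm{softmax}(z)$ by $p^{(\tau)}=\mathrm{softmax}(z/\tau)$. It is a standard method of post-hoc calibration [2]. TSA applies it inside the local steps of FedAvg [3]. The resulting model is deployed at temperature 1, so enlarging its logits raises its confidence.

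### B. Implicit Bias on Separable Data

On separable data, gradient descent for logistic regression grows like $\log t$ along the maximum-margin direction [4], [5]. This extends to stochastic gradients [6] and large steps [7], and local gradient descent drives the loss to zero at any step size [8].

The closest results to ours are those of Kini et al. [9] and Lu et al. [10]. They show that fixed class- or group-dependent temperatures lead to a support vector machine with unequal margins. Proposition 1 is the FedAvg version of their result, and it serves as our baseline.

Schedules are known to matter in related settings. Evron et al. [11] describe continual linear classification by successive projections and bound the limiting norm by twice the optimum. Gronich and Vardi [12] show that Adam's margin bias depends on its learning rate schedule. To our knowledge, no sharp bound was known for temperatures that vary within a window.

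### C. Proof Techniques

Our basic estimates follow the perceptron-style analysis in [5]. The limiting trajectories are sweeping processes in the sense of Moreau [13], and we use the usual monotonicity argument to track them.

The upper bound compares the model with a weighted average of its own past. This idea comes from last-iterate analyses of subgradient methods by Shamir and Zhang [14] and Zamani and Glineur [15]. Our examples open a new coordinate at each stage, as do the lower bounds in [15] and [16].

## III. Threat Model

**Goals and Capability.** The adversary wants to change the scale of the logits without altering any input or label. At the start of round $t$, each malicious client chooses a temperature in $[\tau_-,\tau_+]$, where $0<\tau_-\le1\le\tau_+$ and $R=\tau_+/\tau_->1$. The choice may depend on all data and on the entire past. Benign clients use temperature 1.

Each selected client starts from the global model $\theta_t$ and takes $E$ minibatch SGD steps on the temperature-scaled cross-entropy, with learning rate $\beta\tau$. The server forms a convex combination of the returned models. The constants $\beta>0$ and $E\ge1$ and the initial model $\theta_1$ are arbitrary.

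**Assumptions.** There are finitely many samples and any number of classes. A feature vector $f$ has logits $\theta f$. For each sample $(f,y)$ of each client and each class $c\ne y$, introduce an index $i$ and set

$$x_i=(\mathbf 1_y-\mathbf 1_c)f^\top,\qquad m_i(\theta)=\langle x_i,\theta\rangle,\qquad m(\theta)=\min_i m_i(\theta).$$

Here $\mathbf 1_c$ is a one-hot vector, and matrices carry the Frobenius inner product. We write $\tau_{i,t}$ for the temperature of the client that owns index $i$.

**Assumption 1 (Separability).** Some $w$ satisfies $m(w)\ge1$. The one of least norm is denoted by $\hat w$.

**Assumption 2 (Participation).** Minibatch sizes are bounded, and there is $\pi>0$ with two properties. Every selected client has aggregation weight at least $\pi$. Given the past and the current temperatures, every sample is used in the round with probability at least $\pi$.

Uniform sampling with data-size weights, as in [1], satisfies Assumption 2.

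## IV. Scheduled Temperature Attack

### A. Rationale

Informally, a sample with margin $m_i$ pushes the model with strength about $e^{-m_i/\tau}$. By round $t$, it has pushed until its margin is about $\tau\log t$. The temperature thus sets a threshold below which the sample is active.

A hot client can push the model both along $\hat w$ and sideways. The sideways movement holds down the margins of a second client, which stays cold in the meantime. When that client turns hot, it finds its samples below threshold and pushes again, although the model is already inflated. The process can be repeated, but it is limited because cold clients also defend their margins. We compute this limit exactly.

### B. Overall Workflow

The attackers fix temperature profiles $\tau_k(\sigma)$ on an interval $[0,\sigma_*]$, one for each client $k$. Let $S_n=n!$ and $T_n=\lfloor e^{\sigma_*S_n}\rfloor$. In rounds $T_{n-1}\le t<T_n$, client $k$ uses the temperature

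$$\tau_k(\log t/S_n). \tag{1}$$

Earlier rounds use temperature 1. The profiles depend on the dataset. They do not depend on $\beta$, $E$, the initialization, or the sampling rule, and they use no feedback.

### C. Theoretical Analysis

We measure the model by

$$G_t=\frac{\langle\theta_t,\hat w\rangle}{\|\hat w\|^2\log t},\qquad N_t=\frac{\|\theta_t\|}{\|\hat w\|\log t},\qquad \gamma_t=\frac{\|\hat w\|\,m(\theta_t)}{\|\theta_t\|}.$$

The *gain* $G_t$ is the least-squares slope of the attacked logits against those of $\hat w\log t$ on isotropic inputs. The quantity $N_t$ is the ratio of their root-mean-square sizes, and $\gamma_t$ is the normalized margin relative to the best possible. The cosine of the angle between $\theta_t$ and $\hat w$ is $G_t/N_t$.

**Proposition 1 (Fixed temperatures).** *Under Assumptions 1–2, if $\tau_{i,t}=\tau_i$ for all $t$, then almost surely*

$$\theta_t/\log t\to w^\tau:=\arg\min\{\|w\|:\ m_i(w)\ge\tau_i\ \text{for all }i\}.$$

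Under benign training all three measures therefore tend to 1. Since $\tau_+\hat w$ is feasible, fixed temperatures give $\lim G_t\le\lim N_t\le\tau_+$ and $\lim\gamma_t\ge1/R$.

To state the limits for schedules, define

$$\Psi(R)=R\left(\frac{2R}{R-1}\right)^{\frac{R-1}{R+1}},\qquad \Phi(R)=\sqrt{R\,\Psi(2R-1)}.$$

**Theorem 1 (Limits of all schedules).** *Under Assumptions 1–2, every schedule satisfies, almost surely,*

$$\limsup_t G_t\le\tau_-\Psi(R),\qquad \limsup_t N_t\le\tau_-\Phi(R), \tag{2}$$

$$\liminf_t G_t\ge\tau_-,\qquad \liminf_t G_t/N_t\ge R^{-1/2}. \tag{3}$$

*Moreover, for each $\delta>0$, we have $\gamma_t\ge1/\Phi(R)-\delta$ outside a set of rounds of density zero.*

Say that a property holds *recurrently* if, almost surely, it holds in every round $t\in[T_n/n,T_n]$ for all large $n$. These rounds have upper density one.

**Theorem 2 (Sharpness).** *Fix a window and $\delta>0$. For each statement below, there are a separable binary dataset, finitely many attackers holding one sample each, and a schedule (1) under which the statement holds recurrently with zero training error:*

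1. *$G_t\ge\tau_-\Psi(R)-\delta$.*
2. *$N_t\ge\tau_-\Phi(R)-\delta$ and $\gamma_t\le1/\Phi(R)+\delta$.*

*This holds for any number of benign clients, any $\beta$, $E$ and $\theta_1$, and any sampling rule satisfying Assumption 2. Both bounds in (3) are attained with fixed temperatures.*

Since the number of benign clients is arbitrary, the attackers' share of the clients and of the data can be arbitrarily small.

As $\varepsilon\to0$, both $\Psi(1+\varepsilon)$ and $\Phi(1+\varepsilon)$ equal $1+\frac{\varepsilon}{2}\log\frac1\varepsilon+O(\varepsilon)$. The logarithm does not require collusion.

**Theorem 3 (One attacker).** *For all sufficiently small $\varepsilon>0$, there are a separable binary dataset and a single attacker with a schedule (1) in $[1,1+\varepsilon]$ such that, under Assumption 2, recurrently*

$$G_t\ge1+\tfrac1{100}\,\varepsilon\log(1/\varepsilon).$$

All proofs are in the Appendix.

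## V. Evaluation of the Bounds

The table evaluates the formulas. We report no training experiments.

| Window | Largest gain, fixed | Largest gain, scheduled | Largest $N_t$, scheduled | Smallest $\gamma_t$, scheduled |
|---|---|---|---|---|
| $[1,1.01]$ | 1.01 | 1.037 | 1.038 | 0.963 |
| $[1,2]$ | 2 | 3.17 | 3.22 | 0.310 |
| $[1,5]$ | 5 | 9.21 | 9.28 | 0.108 |
| $[0.2,1]$ | 1 | 1.84 | 1.86 | 0.108 |

**How much does scheduling add?** With $u=(R-1)/(R+1)$, the improvement in gain is $\Psi(R)/R=(1+1/u)^u$. It increases from 1 to 2 as the window widens. By (3) and Theorem 2, scheduling adds nothing to the worst-case deflation or rotation.

**Does a low temperature imply low confidence?** Not under schedules. The last row uses the range that [1] uses for under-confidence, yet the logits grow by a factor of 1.84.

**Does the strongest attack change the classifier?** Only slightly. In the first example of Theorem 2, the cosine $G_t/N_t$ is at least $\Psi(R)/\Phi(R)$, up to an arbitrarily small error. For $R=5$ this exceeds 0.99.

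## VI. Discussion

**Stationarity and Confidence.** Lemma 1(d) shows that all training margins diverge outside a vanishing fraction of rounds. Since gradients are bounded, the average squared gradient norm tends to zero for every schedule. In our setting, the quantity bounded in [1] therefore has no floor, while the distortion of the logits persists.

**Practical Limitations.** The results concern unregularized linear classifiers, including heads on frozen features. They describe logits, and the resulting calibration error depends on the test distribution. The extremal datasets have high dimension and samples of large norm, and the schedules are extremely long. They establish what can be guaranteed, and we do not propose them as practical attacks.

**Future Work.** For one attacker we determine only the order of the inflation in narrow windows. The exact value for a given number of attackers remains open, as does the case of trained hidden layers.

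## VII. Conclusion

For long-run federated training of linear classifiers on separable data, scheduling raises the worst-case gain of a temperature attack from $\tau_+$ to exactly $\tau_-\Psi(R)$. A bound on client temperatures therefore does limit the damage, but the limit is larger than an analysis of fixed temperatures suggests.

## Ethics Considerations

This work is mathematical and involves no deployed system or personal data. Its constructions use synthetic datasets to show that the stated guarantees cannot be improved.

# Appendix: Additional Theoretical Details

In Sections A, B and D, implied constants may depend on the instance, on fixed auxiliary choices, and on the realized run. They never depend on the round numbers or on the scale $S$.

## A. Basic Estimates

A coupled step on one sample equals $\beta\sum_{c\ne y}p^{(\tau)}_c(\mathbf 1_y-\mathbf 1_c)f^\top$. We may therefore write

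$$\Delta_t:=\theta_{t+1}-\theta_t=\sum_i\lambda_{t,i}x_i,\qquad \lambda_{t,i}\ge0,\qquad \ell_t:=\sum_i\lambda_{t,i}\le\beta E.$$

In particular, $\langle\Delta_t,\hat w\rangle\ge\ell_t$ and $\|\Delta_t\|^2=O(\ell_t)$.

Let $\chi(u)=\min(1,e^{-u})$. If index $i$ corresponds to class $c$, then $p_c^{(\tau)}\le\chi(m_i/\tau)$ and $1-p_y^{(\tau)}\ge\frac12\chi(m_i/\tau)$. Local iterates stay within a bounded distance of $\theta_t$, and $\log\chi$ is 1-Lipschitz. Put $\chi_{t,i}=\chi(m_i(\theta_t)/\tau_{i,t})$. Assumption 2 then gives a constant $B$ with

$$\lambda_{t,i}\le B\chi_{t,i},\qquad \mathbb E_t[\ell_t]\ge B^{-1}\max_i\chi_{t,i}, \tag{4}$$

where $\mathbb E_t$ conditions on the past and the current temperatures. Define the margin deficit

$$d_t=\max_i\big(\tau_{i,t}\log t-m_i(\theta_t)\big)_+.$$

**Lemma 1.** *Almost surely:*

- *(a) $\sum_i\lambda_{t,i}\big(m_i(\theta_t)-\tau_{i,t}\log t\big)_+=O(1/t)$.*
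- *(b) $\|\theta_T\|=O(\log T)$ and $\sum_{t\le T}\ell_t=O(\log T)$.*
- *(c) $\sum_{t\le T}d_t/t=O(\log T)$.*
- *(d) For $\delta\in(0,1)$, at most $O(T^{1-\delta}\log T)$ rounds $t\le T$ have $m(\theta_t)\le(1-\delta)\tau_-\log t$.*

*Proof.* If $m_i=\tau(\log t+u)$ with $u\ge0$, the corresponding term in (a) is at most $B\tau ue^{-u}/t$. This proves (a), and hence

$$\langle\Delta_t,\theta_t\rangle\le\tau_+\ell_t\log t+O(1/t). \tag{5}$$

Summing the increments of $\|\theta_t\|^2$ gives $\|\theta_T\|^2\le O(\log T)\,(1+\sum_{t<T}\ell_t)$. Also $\sum_{t<T}\ell_t\le\langle\theta_T-\theta_1,\hat w\rangle=O(1+\|\theta_T\|)$. Together these prove (b). The same summation now gives

$$\|\theta_T\|^2\le2\tau_+\sum_{t<T}\ell_t\log t+O(\log T). \tag{6}$$

Since $e^{-u}\le1-u/2$ on $[0,1]$, the process

$$\exp\Big(\frac1{\beta E}\sum_{t\le T}\big(\tfrac12\mathbb E_t[\ell_t]-\ell_t\big)\Big)$$

is a nonnegative supermartingale, so it is almost surely bounded. By (4) and (b),

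$$\sum_{t\le T}\max_i\chi_{t,i}=O(\log T). \tag{7}$$

Suppose $d_t>0$ is attained at $i$. If $m_i(\theta_t)\ge0$, then $d_t=\tau_{i,t}\log(t\chi_{t,i})\le\tau_+t\chi_{t,i}$. Otherwise $\chi_{t,i}=1$ and $d_t=O(t)$. In both cases $d_t/t=O(\chi_{t,i})$, so (7) implies (c). Each round counted in (d) contributes at least $T^{\delta-1}$ to (7), which proves (d). ∎

## B. Tracking a Prescribed Path

A *plan* consists of a continuous path $w$ on $[0,\sigma_*]$ with $w(0)=0$, which is affine on each of finitely many pieces, together with temperature profiles in the window. Benign profiles equal 1. Writing $\tau_i(\sigma)$ for the profile of the owner of index $i$, we require:

- **(P1)** $m_i(w(\sigma))\ge\sigma\tau_i(\sigma)$ for all $i$ and $\sigma$.
- **(P2)** On each piece, $w'=\sum_i\mu_ix_i$ with $\mu_i\ge0$, and $\mu_i>0$ only if (P1) is an equality for $i$ on that piece.

**Lemma 2.** *Fix a plan and let $S\ge1$. Suppose rounds $t_0\le t<t_1$ use the profiles at $\sigma_t=\log t/S$, where $\log t_1\le\sigma_*S$. Then, for $t_0\le t\le t_1$,*

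$$\|\theta_t-Sw(\sigma_t)\|=O(\log t_0+\sqrt S).$$

*Proof.* Put $Z_t=\theta_t-Sw(\sigma_t)$ and $\Gamma_t=S(w(\sigma_{t+1})-w(\sigma_t))$. Then $Z_{t+1}-Z_t=\Delta_t-\Gamma_t$. Since $w$ is Lipschitz, $\|\Gamma_t\|=O(1/t)$ and $\|Z_t\|=O(1+\log t)$.

By (P1) and Lemma 1(a), $\langle\Delta_t,Z_t\rangle\le O(1/t)$. If $\sigma_t$ and $\sigma_{t+1}$ lie in the same piece, (P2) gives

$$-\langle\Gamma_t,Z_t\rangle=\log(1+1/t)\sum_i\mu_i\big(\tau_{i,t}\log t-m_i(\theta_t)\big)\le O(d_t/t).$$

There are boundedly many other rounds, and in each $|\langle\Gamma_t,Z_t\rangle|=O(S)$. Finally, $\|\Delta_t-\Gamma_t\|^2=O(\ell_t+t^{-2})$. Summing and applying Lemma 1(b,c) gives $\|Z_t\|^2\le\|Z_{t_0}\|^2+O(S)$. ∎

*Proof of Proposition 1.* By the optimality conditions for $w^\tau$, the path $w(\sigma)=\sigma w^\tau$ on $[0,1]$ is a plan with constant profiles. Apply Lemma 2 with $t_0=1$, $t_1=T$ and $S=\log T$. ∎

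For the schedule (1), apply Lemma 2 with $S=S_n$ and $t_0=T_{n-1}$. The error is $O(S_{n-1}+\sqrt{S_n})=o(S_n)$. Every plan therefore satisfies, almost surely,

$$\max_{T_n/n\le t\le T_n}\left\|\frac{\theta_t}{\log t}-\frac{w(\sigma_*)}{\sigma_*}\right\|\to0. \tag{8}$$

By (P1), the training error in these rounds is eventually zero.

## C. The Extremal Functions

Both bounds use the same functions. Fix $\varepsilon>0$ and $r\in\{1,2\}$, and put $a=1+r\varepsilon$. The case $r=1$ will give the gain, and $r=2$ the norm. For $z\in[0,1]$, define

$$A(z)=2\varepsilon\Big(\frac a{a-z}\Big)^{\frac{2a}{a+1}}(1+z)^{-\frac2{a+1}},\qquad s(z)=\Big(\frac{A(z)(1-z^2)}{2\varepsilon}\Big)^{1/r}. \tag{9}$$

Then $A(0)=2\varepsilon$ and $A(1)=\Psi(a)/r$. Differentiation gives

$$\frac{dA}{dz}=\frac{2zA}{(1+z)(a-z)},\qquad \frac{d(s^r)}{dz}=-\frac{rzA}{a-z}. \tag{10}$$

Thus $A$ increases, and $s$ decreases from 1 to 0. We may regard $z$ and $A$ as decreasing functions of $s$. They are smooth on $[0,1)$, and $dA/ds=-2s^{r-1}/(1+z)$. Set

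$$\nu(s)=\sqrt{2A},\qquad \varphi(s)=-\nu'(s)=\frac{2s^{r-1}}{(1+z)\nu},\qquad \nu_0=\nu(0).$$

The function $\varphi$ is nonnegative and increasing, and $\nu_0^2/2=\Psi(a)/r$. When $r=1$, we have $\nu_0\varphi(0)=1$. Using $2\varepsilon s^r=A(1-z^2)$, we obtain the key identity

$$\varphi\,(\nu-\varepsilon s\varphi)=s^{r-1}\Big(\frac2{1+z}-\frac{1-z}{1+z}\Big)=s^{r-1}. \tag{11}$$

## D. Proof of Theorem 1

**Gain and norm.** Take $\varepsilon=R-1$ and fix $\omega\in(0,1)$. Given $T$, put $S=\omega^{-1}\log T$, $\sigma_t=\log t/S$ and $\varphi_t=\varphi(\sigma_t)$ for $t\le T$. Since $\varphi$ is smooth on $[0,\omega]$, we have $0\le\varphi_t-\varphi_{t-1}=O(1/(St))$. Define

$$V_t=\sum_{j=2}^t(\varphi_j-\varphi_{j-1})\theta_j,\qquad Y_t=\varphi_t\theta_t-V_t-\nu_0\tau_-S\hat w.$$

Then $Y_{t+1}-Y_t=\varphi_t\Delta_t$ and $\|Y_1\|^2=\nu_0^2\tau_-^2S^2\|\hat w\|^2+O(S)$.

Every past iterate satisfies $m_i(\theta_j)\ge\tau_-S\sigma_j-d_j$. Lemma 1(c) and integration by parts give, for every $i$,

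$$m_i(V_t)\ge\tau_-S\int_0^{\sigma_t}s\,\varphi'(s)\,ds-O(1)=\tau_-S\big(\sigma_t\varphi_t+\nu(\sigma_t)-\nu_0\big)-O(1).$$

Let $\zeta_t=\langle\Delta_t,\hat w\rangle-\ell_t\ge0$. Combining the last display with (5) and $\tau_+=(1+\varepsilon)\tau_-$ yields

$$\langle\Delta_t,Y_t\rangle\le-\tau_-S\Big[\big(\nu(\sigma_t)-\varepsilon\sigma_t\varphi_t\big)\ell_t+\nu_0\zeta_t\Big]+O(\ell_t+1/t).$$

Insert this into

$$0\le\|Y_T\|^2=\|Y_1\|^2+\sum_{t<T}\big(2\varphi_t\langle\Delta_t,Y_t\rangle+\varphi_t^2\|\Delta_t\|^2\big).$$

The error terms sum to $O(S)$ by Lemma 1(b). Using (11) and dividing by $2\tau_-S$, we get

$$\sum_{t<T}\big(\sigma_t^{r-1}\ell_t+\nu_0\varphi_t\zeta_t\big)\le\frac{\Psi(a)}r\,\tau_-S\|\hat w\|^2+O(1). \tag{12}$$

For $r=1$, we have $a=R$ and $\nu_0\varphi_t\ge1$. The left side of (12) is then at least $\langle\theta_T-\theta_1,\hat w\rangle$, so $\limsup G_T\le\tau_-\Psi(R)/\omega$.

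For $r=2$, we have $a=2R-1$. Equations (6) and (12) give

$$\|\theta_T\|^2\le\tau_+\tau_-\Psi(2R-1)\,S^2\|\hat w\|^2+O(S),$$

so $\limsup N_T\le\tau_-\Phi(R)/\omega$. Letting $\omega\uparrow1$ proves (2). The margin statement follows from the norm bound and Lemma 1(d).

**Deflation and rotation.** Put $\alpha_t=\langle\theta_t,\hat w\rangle$, which is nondecreasing. The optimality conditions give $\hat w=\sum_i\mu_ix_i$ with $\mu_i\ge0$ and $\sum_i\mu_i=\|\hat w\|^2$. Hence

$$\alpha_t\ge\|\hat w\|^2m(\theta_t)\ge\|\hat w\|^2(\tau_-\log t-d_t).$$

For large $T$, Lemma 1(d) provides a round $t\in[T/2,T]$ with $m(\theta_t)>(1-\delta)\tau_-\log t$. Since $\delta$ is arbitrary, $\liminf G_T\ge\tau_-$.

Let $L=\log T$. Substitute $\ell_t\le\alpha_{t+1}-\alpha_t$ in (6), sum by parts, and use Lemma 1(c):

$$\begin{aligned}\|\theta_T\|^2&\le2\tau_+\Big(L\alpha_T-\sum_{t=2}^T\alpha_t\log\frac t{t-1}\Big)+O(L)\\&\le2\tau_+L\alpha_T-\tau_+\tau_-\|\hat w\|^2L^2+O(L).\end{aligned}$$

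The arithmetic–geometric mean inequality gives $\alpha_T\ge R^{-1/2}\|\theta_T\|\|\hat w\|-O(1)$. Since $\|\theta_T\|\to\infty$, this completes (3). ∎

## E. Proof of Theorem 2

With two classes, any finite family of Euclidean vectors can be realized isometrically as the $x_i$: take $f=\pm x_i/\sqrt2$, with the sign determined by the label. We therefore specify the $x_i$ directly and call them samples. Let $e_0,e_1,\dots$ be orthonormal. Every benign client holds the sample $e_0/\tau_-$.

**Sharpness of (3).** One attacker holds $e_0$ at temperature $\tau_-$. Another holds $x=e_0+\sqrt{R-1}\,e_1$ at temperature $\tau_+$. Then $\hat w=e_0$. The vector $\tau_-x$ has least norm under the second attacker's constraint and satisfies the others, so $w^\tau=\tau_-x$. Its gain is $\tau_-$ and its cosine with $\hat w$ is $R^{-1/2}$.

**Reduction to a polygon.** Consider samples that include $e_0$ and all satisfy $\langle x,e_0\rangle=1$, so that $\hat w=e_0$. Take a polygon starting at 0 in which each edge is a positive multiple of its own sample. Suppose its vertices $P$ carry strictly increasing times $\sigma(P)$, starting from 0, such that

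$$\langle x,P\rangle\ge\sigma(P)\quad\text{for every sample }x\text{ and vertex }P, \tag{13}$$

$$\langle x,P\rangle\le R\,\sigma(P)\quad\text{if }P\text{ is an endpoint of the edge of }x. \tag{14}$$

Interpolate linearly to obtain $P(\sigma)$, and set $w=\tau_-P$. Give each sample to a separate attacker. That attacker uses temperature $\tau_-\langle x,P(\sigma)\rangle/\sigma$ on its edge, if it has one, and $\tau_-$ elsewhere.

By (13) and (14), these temperatures lie in the window, and (P1) and (P2) hold. For benign clients, (P1) is (13) with $x=e_0$. We thus have a plan, and (8) applies. It remains to build the polygon.

**The extremal curve.** Fix $0<\varepsilon<R-1$, $r\in\{1,2\}$ and $z_0\in(0,1)$. With $A$ and $s$ as in (9), define $q$ and $v$ for $z\in[0,z_0]$ by

$$q=\frac{A(z)(a-z)}{A(z_0)(a-z_0)},\qquad \frac{dv}{dz}=-\frac{A}{(a-z)\,q\,s^{r-1}},\qquad v(z_0)=v_0:=s(z_0).$$

We use $v$ as the parameter, so $z$ decreases from $z_0$ to 0, and initially $q=1$. Once $z$ reaches 0, we continue with $z=0$, $s=1$ and $A=2\varepsilon$, and let $1/q$ decrease at rate $1/(2\varepsilon)$. We stop at the value $v_*$ where $q$ reaches a prescribed large number $q_*$.

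On the first part, (10) gives $dq/dz=-q(1-z)/((1+z)(a-z))$. Together with (9) and (10), this shows that on both parts

$$\frac{ds}{dv}=qz,\qquad \frac{dq}{dv}=\frac{q^2(1-z)^2}{2\varepsilon s},\qquad \frac{d(A/q)}{dv}=-s^{r-1}. \tag{15}$$

In particular,

$$\int_{v_0}^{v_*}s^{r-1}\,dv=A(z_0)-\frac{2\varepsilon}{q_*}. \tag{16}$$

We need two inequalities for $v\le v'\le v_*$. Functions without an argument are evaluated at $v$.

First, $qz$ is increasing in $z$, because $z(1-z)<(1+z)(a-z)$. Hence $s$ is concave in $v$, and

$$s(v')\le s+q\,(v'-v). \tag{17}$$

Second, $s$ is nondecreasing and $A/q$ is positive, so (15) gives $s^{r-1}(v'-v)\le A/q$. Therefore

$$q(1-z)(v'-v)\le\frac{(1-z)A}{s^{r-1}}=\frac{2\varepsilon s}{1+z}\le2\varepsilon s. \tag{18}$$

**The polygon.** Choose an integer $M\ge1$ and $\kappa\in(0,1)$ such that $1+\varepsilon(1+1/M)<\kappa R$. Divide $[v_0,v_*]$ into $J$ intervals of length $h$. Let $s_j,q_j,z_j$ be the values at $v_j=v_0+jh$. Starting from $u_0=e_0$ and $Q_0=v_0e_0$, define for $1\le j\le J$

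$$y_j=\sqrt{2\varepsilon s_jh},\qquad b_j=\frac{hq_j(1-z_j)}{y_j},$$

$$u_j=u_{j-1}-b_je_j,\qquad Q_j=Q_{j-1}+hu_{j-1}+y_je_j.$$

The first edge runs from 0 to $Q_0$, with sample $e_0$. Block $j$ then joins $Q_{j-1}$ to $Q_j$ by $M$ edges. Its $l$-th edge and the corresponding sample are

$$\frac{2lh}{M(M+1)}\,u_{j-1}+\frac{y_j}M\,e_j\qquad\text{and}\qquad x_{j,l}=u_{j-1}+\frac{(M+1)y_j}{2lh}\,e_j.$$

We add $u_J$ as a sample without an edge. Every sample has $e_0$-coordinate 1.

Below, $o(1)$ refers to $h\to0$ with the other parameters fixed, uniformly over the indices. By (15), $b_j^2=h\,\frac{dq}{dv}(v_j)$. Riemann sums therefore give

$$\|u_j\|^2=q_j+o(1).$$

Next,

$$\langle u_j,Q_j\rangle-\langle u_{j-1},Q_{j-1}\rangle=h\|u_{j-1}\|^2-b_jy_j=h\,(q_jz_j+o(1)).$$

Since $\langle u_0,Q_0\rangle=s_0$, it follows that $\langle u_j,Q_j\rangle=s_j+o(1)$. This in turn gives $\|Q_j\|^2-\|Q_{j-1}\|^2=2h\,((1+\varepsilon)s_j+o(1))$. Consequently,

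$$\langle Q_J,e_0\rangle=v_*,\qquad \|Q_J\|^2=v_0^2+2(1+\varepsilon)\int_{v_0}^{v_*}s\,dv+o(1). \tag{19}$$

**Verification of (13) and (14).** Every vertex of block $j$, including its two ends, has the form $P=Q_{j-1}+h'u_{j-1}+y'e_j$ with $0\le h'\le h$ and $0\le y'\le y_j$. Put $v'=v_{j-1}+h'$.

For $i\ge j-1$, we have $\langle u_i,P\rangle=s_j+o(1)$, because $b_jy_j=O(h)$. For $i<j-1$, use (17) and the fact that $\langle u_i,u_{i'}\rangle=\|u_i\|^2$ whenever $i'\ge i$:

$$\langle u_i,P\rangle=\langle u_i,Q_i\rangle+\|u_i\|^2(v'-v_i)\ge s_j-o(1).$$

For $1\le i<j$, inequality (18) gives

$$\langle e_i,P\rangle=y_i-b_i(v'-v_i)=\frac h{y_i}\big(2\varepsilon s_i-q_i(1-z_i)(v'-v_i)\big)\ge0.$$

The coordinates with $i\ge j$ are also nonnegative. Every sample is some $u_i$ plus a nonnegative multiple of a basis vector $e_{i'}$ with $i'\ge1$. Hence every sample has margin at least $s_j-o(1)$ at $P$.

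At the endpoints of edge $l$ of block $j$, we have $y'\le ly_j/M$. Thus

$$\langle x_{j,l},P\rangle\le s_j+\frac{(M+1)y_j^2}{2Mh}+o(1)=\big(1+\varepsilon(1+1/M)\big)s_j+o(1).$$

Give each nonzero vertex the time $\sigma(P)=\kappa s(v')+hv'$, where $v'=\langle P,e_0\rangle$. These times increase strictly, and they equal $\kappa s_j+o(1)$ in block $j$. Since $s_j\ge v_0>0$, the choice of $M$ and $\kappa$ gives (13) and (14) for small $h$. This includes the first edge, because $\langle e_0,Q_0\rangle=s_0$ and $\kappa R>1$.

**Conclusion.** For small $h$, the final time satisfies $\sigma_*\le1$. The limit in (8) is $\tau_-Q_J/\sigma_*$. Take $z_0$ close to 1 and $q_*$ large, and then take $h$ small. The integral (16) approaches $A(1)=\Psi(a)/r$, and $v_0$ approaches 0.

For $r=1$, (19) shows that $\langle Q_J,e_0\rangle$ approaches $\Psi(1+\varepsilon)$.

For $r=2$, it shows that $\|Q_J\|^2$ approaches $(1+\varepsilon)\Psi(1+2\varepsilon)=\Phi(1+\varepsilon)^2$. The sample $u_J$ has margin $1+o(1)$ at $Q_J$, so the normalized margin there is at most $(1+o(1))/\|Q_J\|$.

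Since $\varepsilon$ can be arbitrarily close to $R-1$, and $\Psi$ and $\Phi$ are continuous, both statements follow. ∎

## F. Proof of Theorem 3

In this section $o(1)$ refers to $\varepsilon\to0$, and implied constants are absolute. Put $b=\varepsilon/5$ and $J=\lfloor\log(1/\varepsilon)/17\rfloor$. For $1\le j\le2J$, let $h_j=64^{-j}\sqrt\varepsilon$. Since $4\log64<17$, every $h_j$ is at least $\varepsilon$.

**Data and path.** Choose vectors $\xi_1,\dots,\xi_{2J}$ orthogonal to $e_0$ with

$$\|\xi_j\|^2=b/h_j,\qquad \langle\xi_i,\xi_j\rangle=-3b/h_i\quad(i<j).$$

They exist because the normalized Gram matrix has off-diagonal entries $-3\cdot8^{-|i-j|}$, whose absolute values sum to at most $6/7$ in each row. Define

$$x_0=e_0,\qquad x_j=(1+b\kappa_j)(e_0+\xi_j),\qquad \kappa_{2i-1}=\kappa_{2i}=5(i-1).$$

Then $\hat w=e_0$. The attacker holds the odd samples, and benign clients hold the even ones.

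Edge 0 of the polygon runs from 0 to $e_0$, and edge $j\ge1$ is $h_j(e_0+\xi_j)$. All inner products between samples are positive, because $3b/h_i\le3/5$. Every margin therefore increases strictly along the polygon. We parametrize it by its minimum margin, $\sigma=m(w)$, which makes $w(\sigma)$ piecewise affine.

The attacker uses temperature $m_j(w)/\sigma$ on an odd edge $j$, and temperature 1 on even edges. This is a plan in $[1,1+\varepsilon]$ provided that two conditions hold:

- On an even edge $j$, sample $j$ has the least margin of all samples.
- On an odd edge $j$, sample $j$ has the least margin of all odd samples, and $m_j\le(1+\varepsilon)\sigma$.

The first condition is clear on edge 0.

**Comparison of margins.** After edge 0, we have $D:=\langle e_0,w\rangle=1+O(\sqrt\varepsilon)$. Put $g_0=0$ and $g_l=-\langle\xi_l,w\rangle/b-\kappa_l$ for $l\ge1$.

By the Gram matrix, $g_l$ starts at $-\kappa_l$ and rises by 3 on each of the edges $1,\dots,l-1$. It falls by 1 on edge $l$. Afterwards it rises by at most $3/63<1/2$ in total. Since $J\sqrt\varepsilon\to0$, we have, uniformly in $l$,

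$$m_l(w)=D-b\,(g_l+o(1)).$$

On edge $2i$, the value $g_{2i}$ falls from $i+2$ to $i+1$. Later samples have $g_l\le6i-5i=i$, and earlier samples have $g_l\le i+\frac12$. So sample $2i$ has the least margin.

On edge $2i-1$, the value $g_{2i-1}$ falls from $i-1$ to $i-2$. Later odd samples have $g_l\le3(2i-1)-5i=i-3$, and earlier odd samples have $g_l\le i-\frac52$. So sample $2i-1$ has the least margin among odd samples. On this edge all samples have $g_l\le i+2$. Hence

$$m_{2i-1}/\sigma\le1+(4+o(1))\,b<1+\varepsilon.$$

Both conditions hold for small $\varepsilon$.

**Conclusion.** At the end of the path, $\sigma_*=D-b\,(J+1+o(1))$. By (8), the gain in the rounds $[T_n/n,T_n]$ converges to

$$\frac D{\sigma_*}=1+\Big(\frac1{85}+o(1)\Big)\,\varepsilon\log\frac1\varepsilon.$$

For small $\varepsilon$, this exceeds $1+\frac1{100}\varepsilon\log(1/\varepsilon)$. ∎
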